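# The Redundancy Cost of a Horizon-Free Universal Probability Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the same probabilities serve both for compressing a sequence and for making decisions about it? Lomnitz and Feder showed that dithered empirical frequencies give vanishing normalized regret for the log loss and for every bounded loss. It is shown here that the two goals cannot both be met optimally when the horizon is unknown. On a fixed alphabet of $K\ge2$ states, no randomized assignment has both expected redundancy $(1+o(1))\frac{K-1}{2}\log n$ and expected regret $O(\sqrt n)$ for all losses with values in $[0,1]$. Any larger coefficient of $\log n$ can be achieved. If the redundancy must be within a constant of minimax, the price depends on the alphabet. For $K=2$ the best regret is $\sqrt{\frac12 n\log\log n}$, in the sense that $\frac12$ is the infimum of the achievable constants. For $K\ge4$ the worst regret over these losses exceeds $\sqrt n(\log n)^{(K-3)/(2K+2)}$ infinitely often, while $\sqrt n(\log n)^{1/2+o(1)}$ is achievable for every $K$.

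## I. Introduction

This paper concerns the prediction of an individual sequence $x_1,x_2,\ldots$ over a set $\mathcal X$ of $K$ states, by schemes of the two-step form studied by Lomnitz and Feder [1]:

1. Using the past $\mathbf x_1^{t-1}$, but no loss function, draw a distribution $P_t$ on $\mathcal X$.
2. Given a loss $l(b,x)$, play a strategy $b$ that would be optimal if $x_t$ had distribution $P_t$.

They proved that a random dither added to the counts makes this scheme Hannan-consistent for every bounded loss and for the log loss. Their best rates require different dithers. An amplitude of order $\sqrt t$ gives regret $O(\sqrt n)$ for bounded losses, which is the optimal order. A constant amplitude gives log-loss regret, or *redundancy*, $O(\log n)$. Their bound in that case is roughly twice the optimal $\frac{K-1}{2}\log n$ of the Krichevsky–Trofimov (KT) estimator [2]. Frongillo, Luo, Mehta and Schneider [3] recently obtained $O(\sqrt{Kn})$ and $O(K\log n)$ from a single assignment.

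For the log loss, the coefficient of $\log n$ is the usual measure of a universal code. So can one assignment compress as well as KT and still give regret $O(\sqrt n)$ for bounded losses?

It is shown below that this is impossible if the assignment does not know $n$, as is the case for the schemes above. For binary sequences the tradeoff between the two goals is found with a sharp constant in the exponent, and it leads to a law of the iterated logarithm. With four or more states the tradeoff is much worse, and as the alphabet grows its exponent approaches that of plain dithering.

Section II gives the definitions and reviews related work. The results are stated in Section III, interpreted in Section IV and proved in Section V, with one tail estimate deferred to the Appendix.

## II. Problem statement and discussion

Let $\mathcal P$ be the simplex of distributions on $\mathcal X$, with vertices $e_x$ and Euclidean norm $|\cdot|$. Let $N_t(x)$ count the occurrences of $x$ in $\mathbf x_1^t$. Logarithms are natural.

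An *assignment* specifies, for each finite history $\mathbf x_1^{t-1}$, the law of a random $P_t\in\mathcal P$. In particular it does not depend on a horizon. The sequence is not affected by the randomization, so only these marginal laws matter for expected losses.

A *bounded loss* is a function $l:\mathcal B\times\mathcal X\to[0,1]$, together with a choice $b(p)$ of a minimizer of $\sum_xp(x)l(b,x)$ for each $p\in\mathcal P$. We write $l(p,x)$ for $l(b(p),x)$ and assume it is measurable in $p$. The *regret* and the *excess redundancy* of an assignment are

$$R_n=\sup_l\max_{\mathbf x_1^n}\Big[\sum_{t\le n}\mathbb E\,l(P_t,x_t)-\min_b\sum_{t\le n}l(b,x_t)\Big],$$

$$\Delta_n=\max_{\mathbf x_1^n}\Big[\sum_{t\le n}\mathbb E\log\frac1{P_t(x_t)}-\min_{p\in\mathcal P}\sum_{t\le n}\log\frac1{p(x_t)}\Big]-\frac{K-1}2\log n ,$$

where the supremum is over bounded losses.

The KT estimator is

$$q_t(x)=\frac{N_{t-1}(x)+1/2}{t-1+K/2}.$$

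It is the conditional law of $x_t$ under the measure $Q$ that draws $\theta$ from the Dirichlet$(\frac12,\ldots,\frac12)$ distribution and then draws the states i.i.d. from $\theta$. By Stirling's formula, its redundancy on every sequence equals $\frac{K-1}2\log n+O(1)$, uniformly in the sequence [2], [4]. Therefore

$$\Delta_n=\max_{\mathbf x_1^n}D_n(\mathbf x)+O(1),\qquad D_n(\mathbf x)=\sum_{t\le n}\mathbb E\log\frac{q_t(x_t)}{P_t(x_t)}.\tag{1}$$

The condition $\Delta_n=O(1)$ says that the redundancy is within a constant of minimax. KT satisfies it, but being deterministic, it has linear regret for the 0-1 loss.

Regret targets are written as $\lambda_n\sqrt n$. Call $(\lambda_n)$ *regular* if $\lambda_1\ge1$, both $\lambda_n$ and $\sqrt n/\lambda_n$ are non-decreasing, and $\lambda_n=n^{o(1)}$.

The problem of controlling $R_n$ is now known as pseudo U-calibration [5], and its optimal order is $\sqrt{Kn}$ [6]. The forecasters of [7], [8] combine square-root regret with logarithmic regret for smooth bounded losses. The closest work is [3], whose horizon-free forecaster is within a factor $O(K\log n)$ of minimax for every proper loss, and within a constant factor for the log loss. That paper asks whether one forecaster can be optimal for all proper losses. The present results give a negative answer for horizon-free forecasters when optimality for the log loss includes the leading coefficient. They do not address optimality up to constant factors.

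Several ideas in the proofs are borrowed:

- That a nearly optimal code must stay close to a Bayes mixture is standard in converse theorems for universal coding; see [9].
- The analysis of the dither follows [1] and Kalai and Vempala [10].
- Following the leader until its own regret becomes too large appears in [11], [12].
- Lemma 4 uses the minimax method of Hart's proof of calibration [13]. Its aim resembles that of calibeating [14].
- Lemma 2 uses the equal-volume partitions of [15]. Using optimal transport to force a large Hessian is familiar from isoperimetric inequalities and from [16].

## III. Main results

Throughout, $K$ is fixed and $n\to\infty$.

**Theorem 1.**

1. *For every $K\ge2$, an assignment with $R_n=O(\sqrt n)$ has $\liminf\Delta_n/\log n>0$. For every $\delta>0$, some assignment has $R_n=O(\sqrt n)$ and $\Delta_n\le\delta\log n+O(1)$.*

2. *Let $K=2$ and $0\le\beta<1$. Over all assignments with $\Delta_n=O((\log n)^\beta)$,*
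$$\inf\ \limsup_{n\to\infty}\frac{R_n}{\sqrt{n\log\log n}}=\sqrt{\frac{1-\beta}2}.$$
*The inequality "$\ge$" holds for every $K\ge2$.*

3. *For $K\ge4$, every assignment with $\Delta_n=O(1)$ has*
$$\limsup_{n\to\infty}\frac{R_n}{\sqrt n\,(\log n)^{(K-3)/(2K+2)}}=\infty .$$
*For every $K$, some assignment has $\Delta_n=O(1)$ and $R_n=O(\sqrt{n\log n}\,\log\log n)$.*

Theorem 1 follows from two tradeoffs that cover general regret targets. Below, $c,C>0$ depend only on $K$. The $O(1)$ terms may depend on anything except $n$ and the sequence of states.

**Theorem 2.** *Let $(\lambda_n)$ be regular.*

1. *For every $K$, some assignment has $R_n\le6K\lambda_n\sqrt n$ for all $n$, and*
$$\Delta_n\le\frac K4\sum_{t\le n}\frac{\lambda_t^{-2}}t+O(1).$$

2. *For $K\ge4$, every assignment with $R_n\le\lambda_n\sqrt n$ for all large $n$ has*
$$\Delta_n\ge c\sum_{t\le n}\frac{\lambda_t^{-2-8/(K-3)}}t-O(1).$$

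**Theorem 3.** *For each $K\ge2$ and $\epsilon\in(0,1)$ there is $\lambda^*$ such that the following hold for every regular $(\lambda_n)$ with $\lambda_1\ge\lambda^*$.*

1. *Every assignment with $R_n\le\lambda_n\sqrt n$ for all large $n$ has*
$$\Delta_n\ge\sum_{t\le n}\frac{e^{-(2+\epsilon)\lambda_t^2}}t-O(1).$$

2. *For $K=2$, some assignment has $R_n\le\lambda_n\sqrt n$ for all $n$, and*
$$\Delta_n\le\sum_{t\le n}\frac{e^{-(2-\epsilon)\lambda_t^2}}t+O(1).$$

For example, suppose regret $\lambda\sqrt n$ is required, with $\lambda$ a large constant. The smallest possible increase in the coefficient of $\log n$ is then $e^{-(2+o(1))\lambda^2}$ for two states. For $K\ge4$ it lies between $c\lambda^{-2-8/(K-3)}$ and $C\lambda^{-2}$.

## IV. Implications for the use of dither

### A. When the dither is needed

Lomnitz and Feder ask how their result fits with the fact that probabilities are seldom dithered in practice. For two states, the construction in Theorem 3 offers one explanation. Undithered probabilities have large regret only when the empirical frequency crosses a decision threshold unusually often. Such sequences are atypical and can therefore be compressed. The forecaster can wait for this to happen, and pay for the dither with the code length it saves. The resulting rate is the analogue of Kesten's iterated logarithm law for local time [17].

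For four or more states this explanation fails. The proof of Theorem 2 shows that even a sequence drawn from $Q$ is, on average, hard for some bounded loss. Dither is then needed on sequences that offer nothing to compress.

### B. Scope of the results

The unknown horizon is essential. If $n$ is known, the dither (7) below, with $\tau=n$, gives both $R_n=O(\sqrt n)$ and $\Delta_n=O(1)$. A horizon-free assignment with regret $O(\sqrt n)$ has to pay a constant at every doubling of time.

Two gaps remain when $\Delta_n=O(1)$. For $K=3$, the theorems only place the best regret between orders $\sqrt{n\log\log n}$ and $\sqrt n(\log n)^{1/2+o(1)}$. For $K\ge4$, the upper and lower exponents of $\log n$ differ by $2/(K+1)$. Also, the binary construction uses the minimax theorem, and no claim is made about its computational cost.

## V. Proofs

### A. Preliminaries

Constants may change from line to line. Those written $c_\eta,C_\eta$ may also depend on a parameter $\eta$.

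Draw the sequence from $Q$ and put $\delta_t=\mathbb E|P_t-q_t|^2$. The $Q$-average of $D_n$ is $\sum_{t\le n}\mathbb E\,\mathrm{KL}(q_t\|P_t)$. Pinsker's inequality and (1) therefore give

$$\sum_{t\le n}\delta_t\le2\Delta_n+O(1).\tag{2}$$

Four standard facts will be used.

**(F1) Hoeffding–Azuma.** Let $Z_k$ be a supermartingale with $Z_0=0$. Suppose that, given the past, its $t$-th increment lies in an interval of predictable length $c_t$. Then
$$\Pr\Big(\exists k:\ Z_k\ge z,\ \sum_{t\le k}c_t^2\le V\Big)\le e^{-2z^2/V}.$$

**(F2) Freedman [18].** Let $Z_k$ be a martingale with $Z_0=0$, increments bounded by $1$ in absolute value, and predictable quadratic variation $\langle Z\rangle_k$. Then
$$\Pr(\exists k:\ Z_k\ge z,\ \langle Z\rangle_k\le V)\le e^{-z^2/(2V+2z)}.$$

**(F3) Khas'minskii's argument.** Let $\xi_1,\ldots,\xi_n\in[0,1]$ be adapted, with $\mathbb E[\sum_{t>u}\xi_t\mid\mathcal F_u]\le a$ for all $u\ge0$, where $a\ge1$. Then $\Pr(\sum_t\xi_t\ge8ay)\le e^{-y}$ for $y\ge1$.

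Indeed, when the sum first reaches $4aj$, it needs at least $3a$ more to reach $4a(j+1)$. By Markov's inequality this has conditional probability at most $1/3$. Iterate $\lceil y\rceil$ times.

**(F4) Condensation.** Let $\phi$ be non-increasing with values in $[0,1]$, and let $n_k=\lceil\rho^k\rceil$ with $\rho>1$. Then $1+\sum_{k:\,n_k\le n}\phi(n_k)$ and $1+\sum_{t\le n}\phi(t)/t$ agree up to a factor depending only on $\rho$.

Finally, for a bounded loss and $w\in\mathbb R_+^{\mathcal X}$, let $\Psi(w)=\min_b\sum_xw(x)l(b,x)$. This function is $1$-Lipschitz in the $\ell_1$ norm. With $\tilde N_t(x)=N_t(x)+\frac12$, define

$$G(s,n)=\sum_{s<t\le n}\mathbb E\,l(P_t,x_t)-\Psi(\tilde N_n)+\Psi(\tilde N_s).\tag{3}$$

This quantity is additive over adjacent intervals. The regret for $l$ at time $n$ is at most $G(0,n)+K/2$.

### B. Proof of Theorem 2

#### 1) A centered dither

Let $h_1,h_2,\ldots$ be positive and non-decreasing, with $h_j\le j/4$. Let $u(x)$, $x\in\mathcal X$, be independent and uniform on $[-1,1]$, and set

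$$W_t(x)=\tilde N_t(x)+u(x)\,h_{N_t(x)+1},\qquad P_{t+1}=W_t/\|W_t\|_1 .\tag{4}$$

**Lemma 1.** *If (4) is used in rounds $s+1,\ldots,n$, then for every sequence and every bounded loss,*

$$G(s,n)\le K\sum_{j\le n}\frac1{2h_j}+3Kh_{n+1},\tag{5}$$

$$\sum_{s<t\le n}\mathbb E\log\frac{q_t(x_t)}{P_t(x_t)}\le4K\sum_{j\le n}\frac{h_j^2}{j^2}.\tag{6}$$

*Proof.* Fix $t$, and let $x=x_t$ and $j=N_t(x)$. Each pair $(x,j)$ arises in at most one round.

Let $W'=W_{t-1}+e_x$ and $P'=W'/\|W'\|_1$. By the definition of $\Psi$, we have $\Psi(W')\ge\Psi(W_{t-1})+l(P',x)$. The laws of $W'$ and $W_{t-1}$ are within total variation $1/(2h_j)$, and $\|W'-W_t\|_1\le h_{j+1}-h_j$. Hence

$$\mathbb E\,l(P_t,x)\le\mathbb E\Psi(W_t)-\mathbb E\Psi(W_{t-1})+\frac1{2h_j}+h_{j+1}-h_j .$$

Sum over $t$, and use $|\Psi(W_t)-\Psi(\tilde N_t)|\le Kh_{n+1}$ at both ends. This gives (5).

For (6), put $z=u(x)h_j/(j-\frac12)$, so that $\mathbb Ez=0$ and $|z|\le2h_j/j\le\frac12$. Then

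$$\log\frac{q_t(x)}{P_t(x)}=\log\frac{\|W_{t-1}\|_1}{\|\tilde N_{t-1}\|_1}-\log(1+z).$$

The first term has non-positive mean by Jensen's inequality. For the second, use $-\log(1+z)\le-z+z^2$. ∎

Taking $h_j=\sqrt j/(4\lambda_j)$ proves part 1 of Theorem 2. A second choice will be needed later:

$$h_j=\tfrac14\,j^{2/3}\tau^{-1/6}.\tag{7}$$

For $1\le\tau\le n\le M\tau$, it makes (5) at most $8KM^{1/6}\sqrt n$, and (6) at most $KM^{1/3}$.

#### 2) A convex function curved at prescribed points

**Lemma 2.** *Let $d\ge2$ and $r>0$, and let at most $m$ points $y_j\in\mathbb R^d$ be given. There is a smooth convex $f$ on $\mathbb R^d$ such that:*

- *(a) $|\nabla f|\le1$ and $\|\nabla^2f\|\le1/r$ everywhere;*
- *(b) $\nabla^2f(z)\succeq e^{-|z-z'|/r}\,\nabla^2f(z')$ for all $z,z'$;*
- *(c) $\operatorname{tr}\nabla^2f(y_j)\ge c_d\,m^{-1/d}/r$ for every $j$, where $c_d>0$ depends only on $d$.*

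*Proof.* We may assume there are exactly $m$ distinct points. For $w\in\mathbb R^m$ let $\psi_w(g)=\max_j(\langle g,y_j\rangle-w_j)$. With $g$ uniform on the closed unit ball, consider

$$\mathbb E\psi_w(g)+\frac1m\sum_jw_j .$$

This function of $w$ is unchanged when a constant is added to all the $w_j$, and it is coercive on $\{\min_jw_j=0\}$. So it has a minimizer. It is differentiable because ties have probability zero. At the minimizer, each cell

$$\mathcal C_j=\{g:\ |g|\le1,\ \psi_w(g)=\langle g,y_j\rangle-w_j\}$$

therefore has a fraction $1/m$ of the volume of the ball. It follows that $\mathcal C_j$ contains points $g,g'$ with $|g-g'|\ge m^{-1/d}$.

Let $\phi(z)=\max_{|g|\le1}(\langle g,z\rangle-\psi_w(g))$. This function is convex and $1$-Lipschitz, with $\phi(y_j)=w_j$. Every element of $\mathcal C_j$ is a subgradient at $y_j$. So for every unit vector $u$,

$$\phi(y_j+ru)+\phi(y_j-ru)-2\phi(y_j)\ge r\,|\langle g-g',u\rangle| .$$

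The distributional Hessian of $\phi$ is a positive semidefinite matrix-valued measure. The mass that its trace gives to the closed ball of radius $r$ about $y_j$ is at least

$$r^{d-2}\int_{|u|=1}[\phi(y_j+ru)-\phi(y_j)]\,du\ \ge\ c_d\,r^{d-1}m^{-1/d}.$$

The first bound follows for smooth $\phi$ from the divergence theorem and convexity, and in general by mollification.

Let $f=\phi*k$, where $k$ is the probability density proportional to $\exp(-\sqrt{1+|z|^2/r^2})$. The bound $|\nabla\log k|\le1/r$ gives (a) and (b). Since $k\ge c_dr^{-d}$ on the ball of radius $r$, (c) follows. ∎

#### 3) A loss fitted to the sequence

Let $d=K-1\ge3$, and identify the affine hull of $\mathcal P$ isometrically with $\mathbb R^d$. For $f$ as in Lemma 2, normalized so that $f(q_1)=0$, define

$$l_f(p,x)=-f(p)-\langle\nabla f(p),e_x-p\rangle,\qquad p\in\mathcal P.$$

By convexity, $p$ is an optimal strategy under $p$. Since $|l_f|\le3$, the regret for $l_f$ at time $2n$ is at most $6R_{2n}$.

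Put $T_t=t+K/2$ and $X_t=e_{x_t}-q_t=T_t(q_{t+1}-q_t)$, and let

$$B_t=f(q_{t+1})-f(q_t)-\langle\nabla f(q_t),q_{t+1}-q_t\rangle\ge0 .$$

For every $p$, convexity gives

$$\begin{aligned}l_f(p,x_t)&\ge-f(q_t)-\langle\nabla f(p),X_t\rangle\\&=T_tB_t-T_tf(q_{t+1})+T_{t-1}f(q_t)-\langle\nabla f(p)-\nabla f(q_t),X_t\rangle .\end{aligned}$$

The best fixed strategy has total loss $-2nf(N_{2n}/2n)$, which is within $C$ of $-T_{2n}f(q_{2n+1})$. Summing over $t$ yields

$$6R_{2n}\ge\sum_{t\le2n}T_tB_t-\sum_{t\le2n}\langle g_t,X_t\rangle-C .\tag{8}$$

Here $g_t=\mathbb E\nabla f(P_t)-\nabla f(q_t)$, where the expectation is over $P_t$ only, with $f$ and the history fixed. Inequality (8) holds for every pair $(f,\mathbf x)$, so $f$ may be chosen as a function of the sequence.

Let $L\le n/4$ be an integer larger than a suitable constant, and set

$$m=n/L,\qquad r=\sqrt L/n .$$

Draw an infinite sequence from $Q$, and an independent $U$ uniform on $\{1,\ldots,L\}$. Let $t_j=n+U+jL$ for $j\ge0$. The blocks $(t_j,t_{j+1}]$ with $0\le j<\lfloor m\rfloor-1$ lie in $(n,2n]$, and there are at least $m/2$ of them. Apply Lemma 2 to their starting points $y_j=q_{t_j+1}$. The resulting $f$ depends only on $U$ and the counts $N_{t_j}$. We now bound the expectations of the two sums in (8).

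*The first sum.* Call block $j$ *good* if:

- every state occurs in it at least $L/(4K)$ times, and
- $|q_t-y_j|\le Ar$ for $t_j<t\le t_{j+1}+1$.

The prior gives positive mass to $\{\min_x\theta(x)\ge1/(2K)\}$. So for large $L$ the first condition has probability at least some $2c_0>0$. Under $Q$, the process $q_t$ is a martingale, and for $t>n$ its increments have mean square at most $n^{-2}$. By Doob's inequality the second condition fails with probability at most $A^{-2}$. With $A=c_0^{-1/2}$, each block is good with probability at least $c_0$.

Let $u$ be a unit vector whose coordinates sum to zero. Two of its coordinates differ by at least $1/\sqrt K$, so $|\langle u,e_x-y_j\rangle|\ge1/(2\sqrt K)$ for some $x$. For large $n$ we have $Ar\le1/(4\sqrt K)$. Over a good block, therefore, $\sum_t\langle u,X_t\rangle^2\ge L/(64K^2)$ for every such $u$. Taylor's formula and Lemma 2(b),(c) give, over a good block,

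$$\sum_tT_tB_t\ge\frac cn\sum_tX_t^{\top}\nabla^2f(y_j)X_t\ge\frac{cL}n\operatorname{tr}\nabla^2f(y_j)\ge c\sqrt L\,m^{-1/d}.$$

All other terms are non-negative, so

$$\mathbb E\sum_{t\le2n}T_tB_t\ge c\sqrt n\,m^{1/2-1/d}.\tag{9}$$

*The second sum.* Let $t^+$ be the smallest $t_j\ge t$. Put $k=t^+-t+1$, and let $\bar e_t$ be the average of $e_{x_t},\ldots,e_{x_{t^+}}$. Permuting these $k$ states changes neither $f$ nor $\mathbf x_1^{t-1}$. Since $Q$ is exchangeable,

$$\mathbb E\langle g_t,X_t\rangle=\mathbb E\langle g_t,\bar e_t-q_t\rangle .$$

The posterior of $\theta$ has mean $q_t$ and total variance at most $1/t$. Hence

$$\mathbb E\big[\,|\bar e_t-q_t|\ \big|\ \mathbf x_1^{t-1},U\big]\le k^{-1/2}+t^{-1/2}.$$

For $t\le n$, use $|g_t|\le2$ and $k\ge n-t+1$. These rounds contribute at most $8\sqrt n$ in total.

For $t>n$, the number $k$ is uniform on $\{1,\ldots,L\}$ and independent of the sequence. The last bound thus averages over $U$ to at most $3/\sqrt L$. By Lemma 2(a), $|g_t|\le r^{-1}\mathbb E[\,|P_t-q_t|\mid\mathbf x_1^{t-1}]$, and the right side depends only on the history. So round $t$ contributes at most $3\sqrt{\delta_t}/(r\sqrt L)=3m\sqrt{\delta_t}$.

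Combining this with (8), (9) and the Cauchy–Schwarz inequality,

$$\frac{6R_{2n}}{\sqrt n}\ge c\,m^{1/2-1/d}-C-3m\Big(\sum_{n<t\le2n}\delta_t\Big)^{1/2}.\tag{10}$$

#### 4) Choice of the block length

By hypothesis and regularity, $R_{2n}\le2\lambda_n\sqrt n$ for large $n$. Choose $L$ so that $m$ lies between $C'\lambda_n^{2d/(d-2)}$ and twice that value, where $C'$ is a large constant. This is possible, with $L\to\infty$, because $\lambda_n=n^{o(1)}$. For $C'$ large enough, (10) forces

$$\sum_{n<t\le2n}\delta_t\ge\Big(\frac{\lambda_n}{3m}\Big)^2\ge c\,\lambda_n^{-2-8/(d-2)} .$$

Summing over $n=2^k$ and applying (2) and (F4) proves part 2. ∎

### C. Proof of Theorem 3

In both parts, $\eta>0$ is chosen small in terms of $\epsilon$, and then $\lambda^*$ is chosen large in terms of $\epsilon$, $\eta$ and $K$.

#### 1) The lower bound

Name one of the states $1$, and let $y_t=\mathbf 1\{x_t=1\}$. Fix a large $n$ and write $\lambda=\lambda_n$. Let the states be i.i.d. with law $\theta$, where $v=\theta(1)$ satisfies $|v-\frac12|\le\eta/2$. All estimates below are uniform in such $\theta$. With $\operatorname{sgn}0=-1$, put

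$$X_t=y_t-v,\qquad s_t=\operatorname{sgn}(q_t(1)-v),\qquad a_t=\mathbb E[\operatorname{sgn}(P_t(1)-v)\mid\mathbf x_1^{t-1}].$$

The two-strategy loss

$$l(b,x)=\frac12-\frac{b\,(\mathbf 1\{x=1\}-v)}{1+\eta},\qquad b=\pm1,\tag{11}$$

takes values in $[0,1]$. Its regret is $(|\sum X_t|-\sum a_tX_t)/(1+\eta)$. So on every sequence

$$-\sum_{t\le n}a_tX_t\le(1+\eta)\lambda\sqrt n .\tag{12}$$

*KT violates (12) with appreciable probability.* Let
$$E=\Big\{-\sum_{t\le n}s_tX_t\ge(1+2\eta)\lambda\sqrt n\Big\}.$$
Consider the law $\Pr'$ of $(y_t)$ under which $y_t$ has conditional mean $v-s_t\mu$, where $\mu=(1+3\eta)\lambda/\sqrt n=o(1)$. By Chebyshev's inequality, $\Pr'(E)\ge1-1/(4\eta^2\lambda^2)\ge1-\eta$. Also

$$\mathrm{KL}({\Pr}'\,\|\Pr)=(1+o(1))\frac{n\mu^2}{2v(1-v)} .$$

The data processing inequality gives $\Pr'(E)\log(1/\Pr(E))\le\mathrm{KL}+\log2$. By the choice of $\eta$ and $\lambda^*$,

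$$\Pr(E)\ge e^{-(2+\epsilon/2)\lambda^2}.$$

*On this event the assignment must often disagree with KT.* On $E$, (12) implies $\sum(a_t-s_t)X_t\ge\eta\lambda\sqrt n$. By (F1), outside an event of probability $e^{-4\lambda^2}$ this forces

$$\sum_{t\le n}(a_t-s_t)^2\ge\eta^2n/2.\tag{13}$$

*Few of these disagreements can be near-ties.* The process $S_t=(t+K/2)(q_{t+1}(1)-v)$ is a random walk with steps $X_t$. After $j$ steps, its largest point probability is at most $C/\sqrt{j+1}$. So for $w\ge1$ and any starting point, its expected time in $[-w,w]$ during $n$ steps is at most $Cw\sqrt n$.

Take $w=c_\eta\sqrt n/\lambda^2$ with $c_\eta$ small. By (F3), outside an event of probability $e^{-4\lambda^2}$, at most $\eta^2n/16$ rounds have $|S_{t-1}|\le w$. These rounds contribute at most $\eta^2n/4$ to (13). In every other round $|q_t(1)-v|>w/(Kt)$, so Markov's inequality gives

$$(a_t-s_t)^2\le\frac{4K^2t^2}{w^2}\,\mathbb E[\,|P_t-q_t|^2\mid\mathbf x_1^{t-1}].$$

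Thus, with probability at least $\frac12e^{-(2+\epsilon/2)\lambda^2}$,

$$\sum_{t\le n}(t/n)^2\,\mathbb E[\,|P_t-q_t|^2\mid\mathbf x_1^{t-1}]\ge c_\eta\lambda^{-4}.$$

The permitted $\theta$ have positive prior mass. Integrating over them,

$$\sum_{t\le n}(t/n)^2\delta_t\ge c_\eta\lambda_n^{-4}e^{-(2+\epsilon/2)\lambda_n^2}.$$

Sum this over $n=2^k$. Each $\delta_t$ receives total weight at most $4/3$. Now (2) and (F4) prove part 1, since $c_\eta\lambda^{-4}\ge e^{-\epsilon\lambda^2/2}$ for $\lambda\ge\lambda^*$.

#### 2) Threshold losses

For the rest of the proof $\mathcal X=\{0,1\}$, and a distribution is identified with its probability of $1$. For a half-line $H=(v,\infty)$ or $[v,\infty)$, let $\sigma_H$ equal $1$ on $H$ and $-1$ elsewhere. For $v\in[0,1]$ put

$$l_H(p,x)=-\sigma_H(p)(x-v).$$

Every bounded loss is a constant plus an average of such losses. This is Schervish's representation [19], and it can be checked as follows. The function $F(p)=-\Psi(1-p,p)$ is convex and Lipschitz, with the non-decreasing subgradient $g(p)=l(p,0)-l(p,1)\in[-1,1]$. Moreover $l(p,x)=-F(p)-g(p)(x-p)$. Take $z$ uniform on $[-1,1]$, and let $H$ be a half-line with $v\in[0,1]$ that meets $[0,1]$ in $\{g>z\}$. Then $g(p)=\mathbb E\sigma_H(p)$, so $F(p)=\text{const}+\mathbb E|p-v|$, and the claim follows.

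The regret and $G$ are linear in $l(p,x)$ and ignore constants. It is therefore enough to bound them for each $l_H$.

Let $S_t=(t+1)(q_{t+1}-v)$. For the loss $l_H$ and the forecasts $q_t$, the quantity (3) equals

$$\begin{aligned}\Lambda_H(s,n)&=|S_n|-|S_s|-\sum_{s<t\le n}\sigma_H(q_t)(x_t-v)\\&=\sum_{s<t\le n}\big(|S_t|-\sigma_H(q_t)S_t\big).\end{aligned}\tag{14}$$

Each term of the last sum lies in $[0,2]$ and vanishes unless $|S_t|\le1$. Put $\Lambda(s,n)=\sup_H\Lambda_H(s,n)$. This quantity increases with the interval and is subadditive over adjacent intervals. The next lemma is proved in the Appendix.

**Lemma 3.** *Let $\eta\in(0,1)$, $n\ge n_0(\eta)$, $\eta^2n\le s<n$ and $1\le\lambda\le n^{1/5}$. For every history $\mathbf x_1^s$,*
$$Q\big(\Lambda(s,n)\ge(1+\eta)\lambda\sqrt n\ \big|\ \mathbf x_1^s\big)\le C_\eta\lambda^3e^{-2\lambda^2}.$$

#### 3) Making an arbitrary code safe for bounded losses

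**Lemma 4.** *Let $q'_t$ be any deterministic binary assignment with positive probabilities, and let $n\ge1$ and $\lambda\ge1$. There is a randomized assignment for $n$ rounds such that, on every string of length $k\le n$, the expected regret for each bounded loss is at most $C\lambda\sqrt n$, and*
$$\sum_{t\le k}\mathbb E\log\frac{q'_t(x_t)}{P_t(x_t)}\le Ce^{-2\lambda^2}.$$
*The constant $C$ is absolute.*

*Proof.* Let $J=\lceil e^{\lambda^2}\sqrt n\rceil$ and $v_j=\sin^2(\pi j/2J)$ for $0\le j\le J$. Let $w_j$ be the midpoint of the cell $[v_{j-1},v_j]$. With $i=\min(j,J+1-j)$, this cell has length of order $i/J^2$, and at most $2/J$. Also $w_j(1-w_j)$ has order $i^2/J^2$. Hence

$$\frac{(p-w_j)^2}{w_j(1-w_j)}\le\frac C{J^2}\qquad\text{for }p\in[v_{j-1},v_j].\tag{15}$$

Moreover, for every $p\in[0,1]$,

$$\sum_j\big(v_j(1-v_j)+|v_j-p|\big)\min\big(n,|v_j-p|^{-2}\big)\le CJ\sqrt n .\tag{16}$$

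For the terms with $v_j(1-v_j)$, use $v_j(1-v_j)\le CJ(v_j-v_{j-1})$. The minimum varies by a bounded factor within a cell, so their sum is at most $CJ\int_{\mathbb R}\min(n,z^{-2})\,dz\le CJ\sqrt n$. Each term with $|v_j-p|$ is at most $\sqrt n$.

A *rule* deterministically chooses $j_t\in\{1,\ldots,J\}$ from the history, and forecasts $P_t=w_{j_t}$. Let $Y_k$ be the largest of the numbers

$$Y_k^j=\sum_{t\le k}\mathbf 1\{j_t\le j\}(x_t-v_j),\qquad\bar Y_k^j=\sum_{t\le k}\mathbf 1\{j_t>j\}(v_j-x_t),\qquad0\le j\le J.$$

The regret for $l_H$ is twice the larger of $\sum_{P_t\notin H}(x_t-v)$ and $\sum_{P_t\in H}(v-x_t)$. The midpoints outside $H$ are $w_1,\ldots,w_j$, for some $j\ge0$ with $|v_j-v|\le2/J$. So this regret is at most $2Y_k+4\sqrt n$.

Consider the finite zero-sum game in which the forecaster picks a rule, nature picks a string of any length $k\le n$, and the forecaster pays

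$$\Phi=\prod_{t\le k}\sqrt{\frac{q'_t(x_t)}{P_t(x_t)}}+\Big(\frac{Y_k}{\sqrt n}-2-2\lambda\Big)_+ .$$

We claim that against any distribution on strings, some rule has $\mathbb E\Phi\le1+Ce^{-2\lambda^2}$. The minimax theorem then gives a random rule that satisfies this bound on every string. Both terms of $\Phi$ are non-negative. Jensen's inequality applied to the first gives the log-loss bound, and the second gives $\mathbb EY_k\le C\lambda\sqrt n$. So the claim implies the lemma.

Fix a distribution on strings. Let $p_t$ be the probability that $x_t=1$, given the history and given that the length is at least $t$. Choose $j_t$ so that $p_t\in[v_{j_t-1},v_{j_t}]$. All processes are stopped when the string ends, and the filtration reveals before each round whether the string continues.

By the Cauchy–Schwarz inequality and (15), each factor in the product has conditional mean at most

$$\Big(\sum_x\frac{p_t(x)^2}{P_t(x)}\Big)^{1/2}\le1+\frac C{J^2}.$$

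The product therefore has mean at most $e^{Cn/J^2}\le1+Ce^{-2\lambda^2}$.

The process $Y^j$ moves only in rounds with $j_t\le j$, where $\rho=v_j-p_t\ge0$. Its increment then has mean $-\rho$ and second moment at most $\omega=v_j(1-v_j)+\rho\le5/4$. Suppose its current value is $y<\sqrt n$. By Taylor's formula, the expected increase of $(Y^j)_+^4$ is at most

$$-4y_+^3\rho+12\omega(y_+^2+1)\le C\omega\min(n,\rho^{-2}).$$

The inequality holds because $-4y_+^3\rho+12\omega y_+^2\le0$ unless $y_+\le4/\rho$.

Stop each $Y^j$ when it first reaches $\sqrt n$, and sum over $j$ and $t$ using (16). The expected number of indices $j$ that ever reach $\sqrt n$ is at most $n^{-2}\cdot n\cdot CJ\sqrt n\le Ce^{\lambda^2}$. At that moment $Y^j\le2\sqrt n$. By (F1), a further rise of $z\sqrt n$ has conditional probability at most $e^{-2z^2}$. The same argument applies to $\bar Y^j$, so

$$\Pr\big(Y_k\ge(2+z)\sqrt n\big)\le Ce^{\lambda^2-2z^2}.$$

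Integrating over $z\ge2\lambda$ bounds the mean of the second term of $\Phi$ by $Ce^{-2\lambda^2}$. This proves the claim. ∎

#### 4) The assignment

The assignment is a mixture of two components. The first has nearly the required regret but occasionally wastes code length. The second recovers that code length. Write

$$\Sigma_n=\sum_{t\le n}t^{-1}e^{-2(1-9\eta)\lambda_t^2}.$$

*The first component.* Let $M=\lceil\eta^{-2}\rceil\ge4$ and $s_1=0$. After time $s_i$, forecast $q_t$ up to and including the first time $\tau_i$ at which

$$\Lambda(s_i,\tau_i)\ge\lambda_{\tau_i}\sqrt{\tau_i}.$$

Call $\tau_i$ an *alarm*. In rounds $\tau_i<t\le s_{i+1}:=M\tau_i$, use (4) with the dither (7) and $\tau=\tau_i$. Then repeat.

For every bounded loss, $G(s_i,n)\le\lambda_n\sqrt n+2$ when $s_i<n\le\tau_i$. By Lemma 1, $G(\tau_i,n)\le C_\eta\sqrt n$ when $\tau_i<n\le s_{i+1}$. A cycle completed by time $n$ thus contributes at most $(\eta\lambda_n+C_\eta)\sqrt{s_{i+1}}$, and $s_{i+1}\ge4s_i$. Let $A_n$ be the number of alarms up to time $n$. Adding the completed cycles and the current one, this component has

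$$R_n\le\big((1+2\eta)\lambda_n+C_\eta\big)\sqrt n\le(1+3\eta)\lambda_n\sqrt n,\qquad D_n\le2M^{1/3}A_n .\tag{17}$$

*Alarms are rare.* Let $n_k=\lceil(1+\eta)^k\rceil$, and choose an integer $\nu\ge1$ with $2\eta^2\le(1+\eta)^{-\nu}\le3\eta^2$. Only indices $k\ge k_0$ are considered, with $k_0$ large. Then $\eta^2n_k\le n_{k-\nu}\le4\eta^2n_k$. Define

$$E_k=\big\{\Lambda(n_{k-\nu},n_k)\ge(1-3\eta)\lambda_{n_k}\sqrt{n_k}\big\}.$$

Lemma 3, with $\lambda=(1-4\eta)\lambda_{n_k}$, gives

$$Q(E_k\mid\mathbf x_1^{n_{k-\nu}})\le\pi_k:=e^{-2(1-9\eta)\lambda_{n_k}^2}.$$

The interval $(n_{k-1},n_k]$ contains at most one alarm. Suppose it contains $\tau_i$. Regularity gives

$$\lambda_{\tau_i}\sqrt{\tau_i}\ge\frac{\tau_i}{n_k}\,\lambda_{n_k}\sqrt{n_k}\ge(1-\eta)\lambda_{n_k}\sqrt{n_k}.$$

If $s_i<n_{k-\nu}$, there was no alarm at time $n_{k-\nu}$, so $\Lambda(s_i,n_{k-\nu})\le2\eta\lambda_{n_k}\sqrt{n_k}$. Whether or not this is the case,

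$$\Lambda(n_{k-\nu},\tau_i)\ge(1-3\eta)\lambda_{n_k}\sqrt{n_k}.$$

Hence every continuation of $\mathbf x_1^{\tau_i}$ belongs to $E_k$.

*A code that gains from alarms.* Set $\alpha=2M^{1/3}\nu/\eta$. For each residue $j$ modulo $\nu$, the windows $(n_{k-\nu},n_k]$ with $k\equiv j$ are disjoint and consecutive. Let $Q_j$ agree with $Q$ before the first of these windows. In each window, let its conditional law be that of $Q$ multiplied by $\exp(\alpha\mathbf 1_{E_k})$ and renormalized.

The normalizer is at most $1+e^\alpha\pi_k$. An alarm in $(n_{k-1},n_k]$ with $k\equiv j$ earns the full factor $e^\alpha$ as soon as it occurs, because all continuations lie in $E_k$. Some residue accounts for at least $A_n/\nu-O(1)$ of the alarms up to time $n$. So by (F4), the mixture $Q'=\nu^{-1}\sum_jQ_j$ satisfies

$$\log\frac{Q(\mathbf x_1^n)}{Q'(\mathbf x_1^n)}\le-\frac\alpha\nu A_n+e^\alpha\!\!\sum_{k:\,n_{k-\nu}<n}\!\!\pi_k+O(1)\le-\frac\alpha\nu A_n+C_\eta\Sigma_n+O(1).$$

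*The second component.* In each epoch $[2^k,2^{k+1})$, apply Lemma 4 to the conditional probabilities of $Q'$, with $n=2^k$ and $\lambda=\lambda_{2^k}$. The total regret is at most the sum of the regrets of the epochs. Using (F4) once more, this component has

$$R_n\le C\lambda_n\sqrt n,\qquad D_n\le-\frac\alpha\nu A_n+C_\eta\Sigma_n+O(1),\tag{18}$$

where $C$ is absolute.

*The mixture.* In each round, output the forecast of the second component with probability $\eta$, and that of the first otherwise. Expected losses are mixed in the same proportions. By the choice of $\alpha$, the $A_n$ terms of (17) and (18) then have a non-positive sum. Hence

$$R_n\le(1+C\eta)\lambda_n\sqrt n,\qquad\Delta_n\le C_\eta\Sigma_n+O(1).$$

Apply this construction to the sequence $\lambda_n/(1+C\eta)$, with $\eta$ so small that $2(1-9\eta)/(1+C\eta)^2\ge2-\epsilon/2$. Taking $\lambda^*$ large absorbs $C_\eta$ and proves part 2. ∎

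### D. Proof of Theorem 1

Each sequence $\lambda_n$ below is taken to be constant up to a large initial time. This makes it regular and, where needed, at least $\lambda^*$.

For part 1, apply Theorem 3(1) and Theorem 2(1) with $\lambda_n$ equal to a large constant.

For part 2, take $\lambda_n=a\sqrt{\log\log n}$ with $a>0$. Up to $O(1)$, the sums in Theorem 3 become

$$\sum_{3\le t\le n}\frac1{t\,(\log t)^{(2\pm\epsilon)a^2}} .$$

If $2a^2<1-\beta$ and $\epsilon$ is small, the lower bound grows faster than $(\log n)^\beta$. So $R_n>\lambda_n\sqrt n$ infinitely often. If $2a^2>1-\beta$ and $\epsilon$ is small, the upper bound is $O((\log n)^\beta)$.

For part 3, take $\lambda_n=a(\log n)^{(K-3)/(2K+2)}$ with any $a>0$. The sum in Theorem 2(2) is then a multiple of $\sum1/(t\log t)$, which diverges. So $\Delta_n=O(1)$ forces $R_n>\lambda_n\sqrt n$ infinitely often. Finally, $\lambda_n=\sqrt{\log n}\,\log\log n$ makes the sum in Theorem 2(1) converge. ∎

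## Appendix: Proof of Lemma 3

All probabilities are under $Q$ given $\mathbf x_1^s$. Put $X_t=x_t-q_t$, so that $q_{t+1}-q_t=X_t/(t+1)$. For a half-line $H$ and an interval $I$, define

$$\Gamma_H=\max_{s\le u\le n}\Big(-\sum_{s<t\le u}\sigma_H(q_t)X_t\Big),\qquad Z(I)=\max_{s\le u\le n}\Big|\sum_{s<t\le u}\mathbf 1\{q_t\in I\}X_t\Big| .$$

Evaluate the first form of (14) at the last time at which its second form has a non-zero term, if there is one. Since $\sigma_H(q_t)(q_t-v)\ge0$, this gives $\Lambda_H(s,n)\le1+\Gamma_H$.

*Localization.* By (F1), except with probability $2e^{-2\lambda^2}$, all of $q_{s+1},\ldots,q_{n+1}$ lie in the closed interval $I_0$ of radius $\lambda/(\eta^2\sqrt n)$ about $q_{s+1}$. On this event $\Lambda_H(s,n)=0$ unless $v\in I_0$.

*Short intervals.* Let $I$ have length at most $\omega$, where $\omega\ge1/n$, and put $\xi_t=\mathbf 1\{q_t\in I\}q_t(1-q_t)$. Choose a convex $\phi$ with $|\phi'|\le C_\eta\omega$, and with $\phi''=1$ within distance $1/(\eta^2n)$ of $I$. The conditional mean of $\phi(q_{t+1})-\phi(q_t)$ is at least $\xi_t/(2(n+1)^2)$. So for $s\le u<n$,

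$$\mathbb E\Big[\sum_{u<t\le n}\xi_t\ \Big|\ \mathbf x_1^u\Big]\le C_\eta n^2\omega\,\mathbb E\big[\,|q_{n+1}-q_{u+1}|\ \big|\ \mathbf x_1^u\big]\le a:=C_\eta\,\omega n^{3/2},$$

and we may assume $a\ge1$. The sum of the $\xi_t$ is the predictable quadratic variation of the martingale in $Z(I)$. Apply (F3), and then (F2) with $V=8ay$ and $z=6y\sqrt a$. For $y\ge1$ this gives

$$\Pr\big(Z(I)\ge C_\eta\,y\,\omega^{1/2}n^{3/4}\big)\le3e^{-y}.\tag{19}$$

*Chaining.* Let $\omega_0=\kappa/(\lambda^2\sqrt n)$, where $\kappa>0$ will depend only on $\eta$. For large $n$ we have $\omega_0\ge1/n$. Cover $I_0$ by at most $C_\eta\lambda^3$ intervals $(v_0,v_0+\omega_0]$, and fix one of them. Bisect it repeatedly, stopping at the last level whose pieces have length at least $1/n$. Except with probability $Ce^{-2\lambda^2}$, all of the following hold:

- $\Gamma_{(v_0,\infty)}<\lambda\sqrt n$, by (F1).
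- Each of the $2^i$ pieces $I$ at each level $i$ has $Z(I)\le C_\eta(2\lambda^2+i)\,2^{-i/2}\omega_0^{1/2}n^{3/4}$. This is (19) with $y=2\lambda^2+i$.
- Each initial segment $I$ of a last-level piece has $Z(I)\le C_\eta(\lambda^2+\log n)\,n^{1/4}$. This is (19) with $y=2\lambda^2+2\log n$. The $q_t$ with $t\le n$ have at most $n^2$ possible values, so at most $n^2$ segments need to be considered.

Let $H$ have its endpoint $v$ in $(v_0,v_0+\omega_0]$. The set $(v_0,\infty)\setminus H$ is a disjoint union of at most one piece from each level and one initial segment of a last-level piece. Therefore

$$1+\Gamma_H\le\lambda\sqrt n+C_\eta\sqrt\kappa\,\lambda\sqrt n+C_\eta(\lambda^2+\log n)\,n^{1/4},$$

with constants that do not depend on $\kappa$. Choose $\kappa$ small and then $n_0$ large. Since $\lambda\le n^{1/5}$, the right side is less than $(1+\eta)\lambda\sqrt n$. A union bound over the covering intervals completes the proof. ∎
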